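\documentclass[12pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath, amssymb, amsthm, fullpage}

\theoremstyle{definition}
\newtheorem{claim}{Claim}

\newcommand{\ones}{\mathbf 1}
\newcommand{\Expect}{\mathop{\bf E{}}\nolimits}
\newcommand{\id}{\mathrm{id}}

\title{Fairness Bounds for Low-Degree MEV Payoffs:\\ A Short Proof and a Correction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Chitra stated upper and lower bounds on the unfairness of a payoff $f$ of degree $s$ over a $t$-intersecting set $A$ of orderings of $n$ transactions.
We show that both fail for general nonnegative payoffs if their constants are independent of $n$, so they cannot be proved in that generality.
The original argument for the upper bound does apply when $f\ones_A$ has degree at most $s$, for instance when $f$ vanishes outside $A$.
We prove this case in a few lines and with better constants, using the pigeonhole principle in place of Fourier analysis.
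The underlying inequality says that the maximum of a nonnegative function of degree at most $s$ on $S_n$ is at most $\binom ns^2s!$ times its mean.
A separate argument gives the optimal factor $n(n-1)\cdots(n-s+1)$ when $n\ge 3s+1$.
We also prove the lower bound for $t\ge n/2$ and $s\ge t+2$, and show that the fraction $1/2$ cannot be reduced.
\end{abstract}

\section{Introduction}
A validator who chooses the order of the transactions in a block can profit from that choice.
This profit is one form of maximal extractable value (MEV)~\cite{daian}.
Angeris, Chitra, Diamandis and Kulkarni~\cite{acdk} measure it by the gap between the largest payoff and the payoff of a random ordering.
A sequencing rule permits only some set $A$ of orderings, and one would like to know how large the gap can then be.

\paragraph{Fairness Bounds.}
Chitra~\cite{chitra} studies this question through the degree $s$ of the payoff $f$ and the number $t$ of positions on which any two orderings in $A$ must agree.
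The main results there are an upper bound for $t\ge s$ and a lower bound for $t<s$, which we recall as \eqref{U} and \eqref{L} in \S\ref{sec:bounds}.
The argument for \eqref{U} combines an uncertainty principle for finite groups~\cite{ww}, Schatten norms, a bound on the dimensions of irreducible representations, and an estimate for the partition function.
It bounds the ratio of maximum to mean for a function of degree $s$, and then uses this bound for $f\ones_A$.
The last step needs an assumption, since multiplying by $\ones_A$ can raise the degree.

\paragraph{Quadrature.}
Our approach is to write the mean of every low-degree function as a weighted average over a few orderings.
One of the weights must be large, and by symmetry it can be placed on the best ordering.
The ingredients are classical.
The short average comes from Carath\'eodory's theorem, used as in the construction of small sample spaces by Koller and Megiddo~\cite{km}; see Alon and Lovett~\cite{al} for distributions on permutations.
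Bounding a nonnegative polynomial through one weight of a positive quadrature rule goes back to Chebyshev and Markov.
It has been used for $k$-wise independent bits~\cite{pyy} and for polynomials on spheres~\cite{dgt}.
The resulting estimate is an inequality of Nikolskii type, and the usual reproducing kernel argument for these (see~\cite{nrt}) also proves it, as we note in \S\ref{sec:results}.

The closest work to our optimal constant concerns designs.
Shi, Li and Sol\'e~\cite{sls} use one nonnegative polynomial in the number of fixed points to show that an $s$-design in $S_n$ has at least $n(n-1)\cdots(n-s+1)$ elements; see~\cite{kk} for related linear programming bounds.
We show that for $n\ge3s+1$ no nonnegative function of degree at most $s$ has a larger ratio of maximum to mean than theirs.
This is immediate when a sharply $s$-transitive set exists, but we know of no earlier proof without that assumption.

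\paragraph{This Paper.}
We do not prove \eqref{U} and \eqref{L} for all nonnegative payoffs, because with constants independent of $n$ they are false.
Counterexamples are in \S\ref{sec:results}.
Claim~\ref{cl:upper} is our simpler proof.
It gives \eqref{U} whenever $\deg(f\ones_A)\le s$, which is the case that the argument of~\cite{chitra} covers, and it removes that argument's losses in the constant.
Claim~\ref{cl:sharp} finds the best constant for $n\ge3s+1$.
Claim~\ref{cl:coset} drops the condition on $f\ones_A$ for rules that fix $t$ positions and leave the others free.
Claim~\ref{cl:lower} proves \eqref{L} for $t\ge n/2$ and $s\ge t+2$.
The proof of Claim~\ref{cl:upper} does not depend on the later claims, and no proof uses a result of~\cite{chitra}.

\paragraph{Notation.}
We write $[n]=\{1,\dots,n\}$ and $(z)_k=z(z-1)\cdots(z-k+1)$, with $(z)_0=1$.
The identity of the symmetric group $S_n$ is $\id$.
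For a function on $S_n$, $\Expect[f]$ is its mean over $S_n$ and $\Expect_A[f]$ is its mean over $A$.
Sets $A\subset S_n$ are always nonempty.

\section{Background}

\subsection{Payoff Functions}
As in~\cite{chitra}, a \emph{payoff} is a nonnegative function $f$ on $S_n$, and its fairness functional on $A\subset S_n$ is
\[
\Lambda^+(f,A)=\Vert f\ones_A\Vert_\infty-\Expect[f\ones_A].
\]
The mean here is over all of $S_n$, so $\Expect[f\ones_A]=\frac{|A|}{n!}\Expect_A[f]$.

\subsection{Boolean Degree}
A \emph{$k$-pattern} is a set $T$ of $k$ pairs $(i,j)\in[n]^2$ with distinct first entries and distinct second entries.
The permutations with $\pi(i)=j$ for all $(i,j)\in T$ form a \emph{$k$-coset}.
We write $x_T$ for its indicator, so that $\Expect[x_T]=1/(n)_k$.
For $0\le s\le n$, the number of $s$-patterns is
\[
N(n,s)=\binom ns^2s!.
\]
Let $V_s$ be the span of the $x_T$ with $|T|=s$.
The \emph{degree} of $f$ is the least $s$ with $f\in V_s$.
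We use two facts.
First, $V_s$ contains every $x_T$ with $|T|\le s$, including the constant $1$, because a coset with fewer constraints is a disjoint union of $s$-cosets.
Second, $V_s$ is preserved by translations $f(\pi)\mapsto f(\alpha\pi\beta)$, because these permute the $s$-cosets.

This is the description of degree by juntas in~\cite[\S2.4]{chitra}.
It agrees with the Fourier description used there: by~\cite[Thm.~7]{efp}, $V_s$ is exactly the space of functions whose Fourier transform is supported on partitions with $\lambda_1\ge n-s$.
(The minimum in equation (2) of~\cite{chitra} must be read as a maximum, as it is in Appendix B of that paper.)
We need this equivalence only to match the definitions.

\subsection{$t$-intersecting Sets of Permutations}\label{sec:bounds}
A set $A\subset S_n$ is \emph{$t$-intersecting} if any two of its elements agree at $t$ or more points.
Every subset of a $t$-coset is an example.
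Let $A$ be $t$-intersecting and let $s=\deg(f)$.
Claim 2 of~\cite{chitra} asserts that if $f$ is ``admissible'' and $t\ge s$, then for some constants $C>0$ and $c>1$,
\begin{equation}\label{U}
\Lambda^+(f,A)\le\left(1-\frac{C}{c^{\sqrt s}\,N(n,s)}\right)\Vert f\ones_A\Vert_\infty. \tag{U}
\end{equation}
Claim 3 of~\cite{chitra} asserts that if $t<s$ and $|A|=\Omega((n-t)!)$, then for some constant $c'>0$,
\begin{equation}\label{L}
\Lambda^+(f,A)\ge\left(1-\frac{c'(s-t-1)}{(n-t)!}\right)\Vert f\ones_A\Vert_\infty. \tag{L}
\end{equation}
We take the constants to be independent of $n$, since otherwise \eqref{U} holds trivially with $C=1/n!$.
The word ``admissible'' is not defined in~\cite{chitra}.
If it means that $f$ vanishes outside the set $A$ of valid orderings, then Claim~\ref{cl:upper} below proves \eqref{U} in full.
If it means only that $f\ge0$, then \eqref{U} is false.

\section{Main Results}\label{sec:results}
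We give the upper bound first, then the lower bound, and then examples showing that both need extra hypotheses.

\paragraph{Upper Bound.}
The following claim requires no intersection property.

\begin{claim}\label{cl:upper}
Let $0\le s\le n$ and $N=N(n,s)$.
Every payoff $g$ of degree at most $s$ satisfies
\begin{equation}\label{eq:main}
\max g\le N\,\Expect[g].
\end{equation}
Consequently, if $f$ is a payoff, $A\subset S_n$ and $\deg(f\ones_A)\le s$, then
\begin{equation}\label{eq:fair}
\Lambda^+(f,A)\le\left(1-\frac1N\right)\Vert f\ones_A\Vert_\infty .
\end{equation}
\end{claim}

\begin{proof}
Consider the $N$ linear equations
\[
\sum_{\pi\in S_n}w_\pi\,x_T(\pi)=\Expect[x_T],\qquad |T|=s.
\]
They have the nonnegative solution $w_\pi=1/n!$.
Take a nonnegative solution $w$ of smallest support.
This support has at most $N$ elements.
Otherwise it would carry a nonzero solution of the homogeneous equations, and adding a suitable multiple of that solution would make one more weight vanish while keeping all weights nonnegative.

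By linearity, $\sum_\pi w_\pi h(\pi)=\Expect[h]$ for all $h\in V_s$.
Taking $h=1$ shows that the weights sum to $1$, so $w_\sigma\ge1/N$ for some $\sigma$.
Let $g$ attain its maximum at $\rho$, and take $h(\pi)=g(\rho\sigma^{-1}\pi)\ge0$.
Then
\[
\Expect[g]=\Expect[h]\ge w_\sigma h(\sigma)\ge g(\rho)/N.
\]
This is \eqref{eq:main}, and \eqref{eq:fair} is the case $g=f\ones_A$.
\end{proof}

If $\deg(f)=s$ and $f$ vanishes outside $A$, then $f\ones_A=f$, and \eqref{eq:fair} gives \eqref{U} with $C=1$ and any $c\ge1$.
In particular, \eqref{eq:fair} holds for every payoff of degree at most $s$ when $A=S_n$.

Payoffs are nonnegative by definition, but the classical kernel argument gives $\Vert g\Vert_\infty\le N\Expect[|g|]$ for signed $g\in V_s$ as well.
The orthogonal projection $\Pi$ onto $V_s$ commutes with translations, so each diagonal entry of its matrix equals $\dim(V_s)/n!\le N/n!$.
Since $\Pi$ is positive semidefinite, no entry is larger than this in absolute value, and the bound follows from $g=\Pi g$.

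For payoffs, a better choice of weights gives the exact constant.

\begin{claim}\label{cl:sharp}
If $n\ge3s+1$, then Claim~\ref{cl:upper} holds with $(n)_s$ in place of $N$.
Equality holds when $A$ is an $s$-coset and $f=g=\ones_A$.
\end{claim}

This improves \eqref{eq:main} by a factor of $\binom ns$.
The proof, in Appendix~\ref{app:sharp}, writes $g$ as a polynomial in the numbers of short cycles and interpolates in the number of fixed points.
Restricting the two claims to a coset gives bounds with no assumption on $f\ones_A$.

\begin{claim}\label{cl:coset}
Let $A$ be a $t$-coset and let $f$ be a payoff of degree at most $s\le n-t$.
Then $\max_Af\le N(n-t,s)\Expect_A[f]$.
If also $n-t\ge3s+1$, then $\max_Af\le(n-t)_s\Expect_A[f]$, or equivalently
\[
\Lambda^+(f,A)\le\left(1-\frac1{(n)_{s+t}}\right)\Vert f\ones_A\Vert_\infty,
\]
with equality for some payoff of degree $s$ that is not identically zero on $A$.
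\end{claim}

The proof is in Appendix~\ref{app:coset}.

\paragraph{Lower Bound.}
Here the degree plays no part.
The first inequality below appears in~\cite[\S1.2]{acdk}.

\begin{claim}\label{cl:lower}
If $A$ is $t$-intersecting, then every payoff $f$ satisfies
\[
\Lambda^+(f,A)\ge\left(1-\frac{|A|}{n!}\right)\Vert f\ones_A\Vert_\infty\ge\left(1-\frac1{t!}\right)\Vert f\ones_A\Vert_\infty .
\]
In particular, \eqref{L} holds with $c'=1$ when $t\ge n/2$ and $s\ge t+2$.
\end{claim}

\begin{proof}
The first inequality says that $\Expect_A[f]\le\max_Af$.
For the second, fix $\sigma\in A$.
Each element of $A$ agrees with $\sigma$ on some set of $t$ points, so $|A|\le\binom nt(n-t)!=n!/t!$.
If $t\ge n/2$ and $s\ge t+2$, then $1/t!\le(s-t-1)/(n-t)!$.
\end{proof}

Keller, Lifshitz, Minzer and Sheinfeld~\cite{klms} prove that there is an absolute constant $c_0$ such that $t$-intersecting sets have at most $(n-t)!$ elements whenever $n\ge c_0t$.
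In that range one can therefore replace $1/t!$ by $1/(n)_t$.
The second example below attains this value.

\paragraph{Examples.}
To see that \eqref{U} fails for general payoffs, fix $t\ge1$, let $n\ge t+2$, and put
\[
f(\pi)=\ones[\pi(n)=n],\qquad
A=\{\id\}\cup\{\pi:\pi(i)=i\text{ for all }i\le t,\ \pi(n)\ne n\}.
\]
Then $\deg(f)=1\le t$, and $A$ is $t$-intersecting with $|A|\ge(n-t)!/2$.
Since $f\ones_A$ is the indicator of $\id$, we have $\Lambda^+(f,A)=1-1/n!$.
So \eqref{U} would give $1/n!\ge C/(cn^2)$, which is false for large $n$.
Defining $\Lambda^+$ with $\Expect_A[f]$ does not help, as this only replaces $1/n!$ by $1/|A|$.
With $\Lambda^+$ as defined, \eqref{U} fails even on whole cosets.
For fixed $t>s$, the equality case of Claim~\ref{cl:coset} has $\Expect[f\ones_A]/\Vert f\ones_A\Vert_\infty$ of order $n^{-s-t}$, while \eqref{U} requires order at least $n^{-2s}$.

For \eqref{L}, let $1\le t<s\le n-1$.
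Let $A$ be the $t$-coset fixing $1,\dots,t$, let $B$ be an $s$-coset on which $\pi(1)=2$, and put $f=1+\ones_B$.
Then $\deg(f)=s$ by Appendix~\ref{app:degree}.
Since $f=1$ on $A$, we have $\Lambda^+(f,A)=1-(n-t)!/n!$, and \eqref{L} becomes
\[
\frac{((n-t)!)^2}{n!}\le c'(s-t-1).
\]
If $s=t+1$, this fails for every $c'$.
If $t\le(\frac12-\epsilon)n$ for a fixed $\epsilon>0$, then the left side is at least $n^{(2\epsilon-o(1))n}$ by Stirling's formula.
The inequality then fails for all such $t$ and $s$ once $n$ is large.
Thus in the last assertion of Claim~\ref{cl:lower}, the case $s=t+1$ must be excluded and $1/2$ cannot be replaced by a smaller constant.

\subsection{Implications for MEV}
Suppose that a rule fixes $t$ positions and orders the remaining transactions uniformly at random, and that $n-t\ge3s+1$.
By Claim~\ref{cl:coset}, a payoff of degree at most $s$ earns on average at least a fraction $1/(n-t)_s$ of its maximum over the permitted orderings, and no better guarantee is possible.
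The formula is the same for $t<s$ and for $t\ge s$.
For these rules, therefore, the guarantee has no threshold at $t=s$ of the kind proposed in~\cite{chitra}.

\subsection{Implications for Fair Ordering}
The first example shows that being large and $t$-intersecting does not protect a set of orderings, even against payoffs of degree one.
Symmetry does give a guarantee.
Suppose that a rule fixes a sequence of batches and leaves the order within each batch free.
Then $A$ is a coset of a subgroup $H$ of $S_n$.
After translating $A$ to $H$, the proof of Claim~\ref{cl:upper} applies with all sums, means and maxima taken over $H$.
Hence $\max_Af\le N(n,s)\Expect_A[f]$ for every payoff of degree at most $s$.

\section{Conclusion}
When $\deg(f\ones_A)\le s$, the upper bound of~\cite{chitra} follows from counting linear equations and choosing the largest weight.
When $t\ge n/2$ and $s\ge t+2$, the lower bound follows from counting the elements of $A$.
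Neither bound holds for all nonnegative payoffs under the original hypotheses on $A$.
We have found the best constant in \eqref{eq:main} for $n\ge3s+1$, and we leave open whether it equals $(n)_s$ for all $s\le n$.

\appendix

\section{Proof of Claim~\ref{cl:sharp}}\label{app:sharp}
The equality case holds because an $s$-coset has density $1/(n)_s$.
The case $s=0$ is trivial, so let $s\ge1$.
After a translation, we may assume that $g$ attains its maximum at $\id$.
Let $\bar g(\pi)$ be the mean of $g(\rho\pi\rho^{-1})$ over $\rho\in S_n$.
Then $\bar g\ge0$, $\bar g(\id)=g(\id)$ and $\Expect[\bar g]=\Expect[g]$, so it suffices to prove that $\Expect[\bar g]\ge\bar g(\id)/(n)_s$.

\paragraph{Cycle counts.}
Let $c_j(\pi)$ be the number of $j$-cycles of $\pi$.
For a vector $a=(a_1,\dots,a_s)$ of nonnegative integers, put
\[
|a|=\sum_jja_j,\qquad m_a(y_1,\dots,y_s)=\prod_jj^{a_j}(y_j)_{a_j}.
\]
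View patterns and permutations as directed graphs.
Then $m_a(c_1(\pi),\dots,c_s(\pi))$ counts the embeddings into $\pi$ of a fixed disjoint union of $a_j$ cycles of each length $j$.
Suppose $\pi$ is uniform in $S_r$.
If $|a|\le r$, there are $(r)_{|a|}$ injections of the vertices into $[r]$, and each is an embedding with probability $1/(r)_{|a|}$.
If $|a|>r$, there are none.
This gives the classical formula
\begin{equation}\label{eq:moments}
\Expect_{S_r}[m_a(c_1,\dots,c_s)]=\begin{cases}1&\text{if }|a|\le r,\\0&\text{if }|a|>r.\end{cases}
\end{equation}

We next show that $\bar g=P(c_1,\dots,c_s)$, where $P$ is a linear combination of the $m_a$ with $|a|\le s$.
This is a known consequence of the theory of character polynomials (see~\cite{hr}), but a direct proof is short.
It suffices to treat $\bar x_T$ for $|T|\le s$.
The graph $T$, on the points that it mentions, is a disjoint union of cycles and paths, and $\bar x_T$ depends only on its isomorphism type.
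We induct on the number of vertices.

If $T$ has no paths and has $a_j$ cycles of length $j$, then $|a|=|T|$ and $\bar x_T=m_a(c_1,\dots,c_s)/(n)_{|a|}$.
Otherwise, let $(u,v)$ be the last edge of a path, let $T'=T\setminus\{(u,v)\}$, and let $W$ be the set of vertices of $T$ other than $v$.
Splitting according to the value of $\pi(u)$ gives
\[
x_{T'}=\sum_wx_{T'\cup\{(u,w)\}},
\]
where $w$ runs over the points that are not second entries of $T'$.
The $n-|W|\ge1$ patterns with $w\notin W$ are isomorphic to $T$.
The other patterns, and $T'$ itself, have at most $s$ edges and have all their vertices in $W$.
Averaging over conjugation and solving for $\bar x_T$ completes the induction.

\paragraph{Removing one moment.}
Let $X$ be the number of fixed points of a uniform element of $S_{s-1}$, with $X=0$ if $s=1$.
Independently, let $Y=(c_2,\dots,c_s)(\tau)$ for a uniform $\tau\in S_{s+1}$.
By \eqref{eq:moments} and independence, $\Expect[m_a(X,Y)]=1$ for every $a$ with $|a|\le s$, except for $a=(s,0,\dots,0)$, where it is $0$.
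Over $S_n$, all these $m_a$ have mean $1$.
So if $\alpha$ is the coefficient of $m_{(s,0,\dots,0)}=(y_1)_s$ in $P$, then
\begin{equation}\label{eq:split}
\Expect[\bar g]=\alpha+\Expect[P(X,Y)].
\end{equation}

Let $0\le k\le s-1$ and let $y$ be a possible value of $Y$.
The cycles prescribed by $(k,y)$ occupy at most $(s-1)+(s+1)=2s$ points.
Since $n\ge3s+1$, the remaining points can be joined into one cycle of length greater than $s$.
Thus $P(k,y)$ is a value of $\bar g$, and so $P(k,y)\ge0$.

\paragraph{Interpolation.}
The polynomial $p(z)=P(z,0,\dots,0)$ has degree at most $s$, its coefficient of $z^s$ is $\alpha$, and $p(n)=\bar g(\id)$.
We have $Y=0$ whenever $\tau$ is an $(s+1)$-cycle, so $\Pr[Y=0]\ge1/(s+1)$.
In particular, $p(k)\ge0$ for $0\le k\le s-1$.
Lagrange interpolation at $0,1,\dots,s-1,n$ gives
\begin{equation}\label{eq:lagrange}
\alpha=\frac{p(n)}{(n)_s}+\sum_{k=0}^{s-1}\frac{(-1)^{s-k}\,p(k)}{(n-k)\,k!\,(s-1-k)!}.
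\end{equation}
A term of the sum can be negative only if $s-1-k$ is even.
For such $k$, we can choose any $k$ fixed points in $[s-1]$ and pair off the rest, so
\[
\Pr[X=k]\ge\frac{1}{(s-1)!}\binom{s-1}{k}=\frac1{k!\,(s-1-k)!}.
\]
As $P(X,Y)$ is always nonnegative, it follows that
\[
\Expect[P(X,Y)]\ge\sum_{\substack{0\le k\le s-1\\ s-1-k\text{ even}}}\frac{p(k)}{(s+1)\,k!\,(s-1-k)!}.
\]
Since $n-k\ge s+1$, this offsets all the negative terms in \eqref{eq:lagrange}.
By \eqref{eq:split}, $\Expect[\bar g]\ge p(n)/(n)_s=\bar g(\id)/(n)_s$. \qed

\section{Proof of Claim~\ref{cl:coset}}\label{app:coset}
After a translation, $A$ is the copy of $S_{n-t}$ that fixes the last $t$ points.
The restriction of $x_T$ to $A$ is either zero or the indicator of a pattern on $[n-t]$ with at most $|T|$ pairs.
So $f$ restricts to a payoff of degree at most $s$ on $S_{n-t}$, and Claims~\ref{cl:upper} and~\ref{cl:sharp} give the two bounds on $\max_Af$.
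The bound on $\Lambda^+$ follows from $\Expect[f\ones_A]=\Expect_A[f]/(n)_t$ and $(n)_t(n-t)_s=(n)_{s+t}$.
Equality holds for the indicator of the permutations fixing $1,\dots,s$, which has degree $s$ by Appendix~\ref{app:degree}. \qed

\section{The Degree of a Coset}\label{app:degree}
We check that the indicator of an $s$-coset $B$ has degree exactly $s$ for $1\le s\le n-1$.
After a translation, $B$ consists of the permutations fixing $1,\dots,s$.
Let $S_{s+1}\subset S_n$ act on the first $s+1$ points, and put
\[
D(h)=\sum_{\pi\in S_{s+1}}\mathrm{sgn}(\pi)\,h(\pi).
\]
Then $D(\ones_B)=1$, since $B\cap S_{s+1}=\{\id\}$.
If $|T|=s-1$, then two points $u,v\in[s+1]$ are not first entries of $T$.
The map $\pi\mapsto\pi\circ(u\,v)$ preserves $x_T$ and reverses the sign, so $D(x_T)=0$.
Hence $D$ vanishes on $V_{s-1}$, and $\ones_B\notin V_{s-1}$. \qed

\end{document}
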